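# On the exact asymptotic risk for estimating densities under shape restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density on $\mathbb R^d$ is to be estimated in $\mathbb L^1$ from $n$ independent observations. We prove that, for every fixed $d$, the minimax risk over all log-concave densities is asymptotically equal to

$$\kappa_d\,n^{-2/(d+4)}\max_f\int\big(f^{d+2}\,|\det D^2\log f|\big)^{1/(d+4)}dx .$$

Without the maximum, this is the local minimax risk at each log-concave $f$, and one estimator attains all these bounds. For $d=1$ the maximum is reached by a multiple of $\cos^4x$. An analogous result holds for coordinatewise decreasing densities on a cube with a fixed upper bound. Both come from a general formula for the local risk, away from the boundary of the domain, under a convex, strictly feasible and one-sidedly bounded restriction on a derivative of any order. The universal constants are defined by a Gaussian problem and are not evaluated numerically.

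*Key words and phrases.* Minimax risk, sharp constants, decreasing densities, log-concave densities.

## 1. Introduction

For decreasing densities bounded by $H$ on an interval of length $L$, Birgé (1987a, b) placed the minimax $\mathbb L^1$ risk between $0.195(S/n)^{1/3}$ and $1.95(S/n)^{1/3}$, when $S=\log(HL+1)\ge1.3$ and $n\ge39S$. His second paper ends with a discussion of Groeneboom's (1985) formula, by which the risk of the Grenander estimator at a smooth $f$ behaves like a multiple of $n^{-1/3}\int|ff'|^{1/3}$. Birgé objects that this formula needs smoothness and is discontinuous in $f$, so that it cannot hold uniformly. He also notes that his own bound ignores most of the shape of $f$. We shall see that integrals of Groeneboom's type are exact local minimax risks, that no smoothness is needed, and that this holds far beyond monotonicity.

Write $\|\cdot\|$ for the $\mathbb L^1$ norm. For a class $\mathcal F$ of densities, put

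$$R_n(\hat f_n,f)=\mathbb E_f\|\hat f_n-f\|,\qquad R_n(\mathcal F)=\inf_{\hat f_n}\sup_{f\in\mathcal F}R_n(\hat f_n,f),$$

and let $\mathcal F(f,\delta)$ be the set of elements of $\mathcal F$ within distance $\delta$ of $f$. Estimators may be randomized and need not be densities. We say that $J$ is the *local risk* on $\mathcal F$ at rate $n^{-\beta}$ if, for every $f\in\mathcal F$,

$$\lim_{\delta\to0}\liminf_n n^\beta R_n(\mathcal F(f,\delta))=\lim_{\delta\to0}\limsup_n n^\beta R_n(\mathcal F(f,\delta))=J(f).\tag{1.1}$$

Such a $J$ is upper semicontinuous, by inclusion of balls, but it need not be continuous. A sequence of estimators is *efficient* if $\limsup n^\beta R_n(\hat f_n,f_n)\le J(f)$ whenever $f_n\to f$ in $\mathcal F$.

For densities on $[0,1]^d$ that decrease in each variable and are bounded by a fixed $H>1$, we find

$$\beta=\frac1{d+2},\qquad J(f)=\kappa_d'\int\Big(f\prod_{i=1}^d|\partial_if|\Big)^{1/(d+2)}.\tag{1.2}$$

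For the class of all log-concave densities on $\mathbb R^d$, we find

$$\beta=\frac2{d+4},\qquad J(f)=\kappa_d\int_{\{f>0\}}\big(f^{d+2}|\det D^2\log f|\big)^{1/(d+4)}.\tag{1.3}$$

Derivatives are taken almost everywhere. In both cases there is an efficient estimator and $n^\beta R_n(\mathcal F)\to\max J$. The common source is Theorem 1, which treats restrictions $D^kf\in K$ and $D^2\log f\in K$ for the convex sets $K$ of Section 2, with the loss measured inside the domain.

The orders of magnitude are known. Biau and Devroye (2003) obtained the rate in (1.2). The rate in (1.3) is known for $d=1$ [see Baraud, Halconruy and Maillard (2022)], and Kur, Dagan and Rakhlin (2019) give it for all $d$ up to logarithmic factors. The product of partial derivatives occurs in the pointwise theory of Han and Zhang (2020), where it is optimal up to a constant. Exact minimax asymptotics are known for ellipsoids under quadratic loss [Pinsker (1980)], for Besov bodies [Donoho and Johnstone (1998)], and for Hölder classes under uniform loss [Korostelev and Nussbaum (1999)]. We know of no published result of this precision for the classes above.

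The localization in our proof follows the blow-up method of the calculus of variations [Fonseca and Müller (1992)]. The answer resembles Gruber's (1993) formulas for the approximation of convex bodies. To pass from white noise to samples we cannot appeal to asymptotic equivalence [Nussbaum (1996)], which fails at low smoothness [Brown and Zhang (1998)]. Section 3 supplies a substitute.

## 2. A Gaussian measure of difficulty

Fix $d,k\ge1$ and let $\beta=k/(2k+d)$. We view $D^kg$ as a symmetric $k$-linear form $A$, with operator norm $|A|$. Throughout, $K$ is a closed convex set of such forms with nonempty interior, and we assume that for some nonempty open $V\subset\mathbb R^d$,

$$A(v,\dots,v)\ \text{ is bounded below, or bounded above, on }K\times V.\tag{2.1}$$

Examples are the negative orthant ($k=1$), the positive or negative semidefinite cone ($k=2$), a half-line ($d=1$), and any bounded $K$. We take $V$ in the unit ball. Changing signs when we apply Lemma 1 if necessary, we argue as if $A(v,\dots,v)\ge-c$.

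A locally integrable $g$ is *admissible* on an open set $\Omega$ if the distribution $D^kg$ maps every smooth probability density with compact support in $\Omega$ into $K$.

Below, $|D^ju|(G)$ is the total variation of $D^ju$ on $G$, and $\lambda Q$ is the cube concentric with $Q$ and $\lambda$ times as wide. We fix a smooth probability density $\varphi$ and a smooth kernel $L$ of integral one whose moments of orders $1,\dots,k-1$ vanish. Both are supported in the unit ball, and $L_h=h^{-d}L(\cdot/h)$, with the same notation for $\varphi$. If $G^h$ is the $h$-neighborhood of $G$, Taylor's formula gives

$$\int_G|u*L_h-u|\le Ch^j|D^ju|(G^h),\qquad 0\le j\le k.\tag{2.2}$$

**LEMMA 1.** *Suppose that $\partial_v^ku\ge-c'$ on $\Omega$ for all $v\in V$, with $c'\ge0$. Let $Q$ be a cube of side $w$ with $2Q\subset\Omega$. Then, for $j<k$ and $0<s\le w$,*

$$|D^ku|(Q)\le C\Big(c'w^d+w^{-k}\int_{2Q}|u|\Big),\qquad \operatorname*{ess\,sup}_Q|D^ju|\le Cs^{-j}\Big(c's^k+s^{-d}\int_{2Q}|u|\Big).$$

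*If a sequence of such functions, with the same $c'$, converges in measure, then it converges in $\mathbb L^1_{\rm loc}$.*

PROOF. For each $j$ the tensors $v^{\otimes j}$, $v\in V$, span the symmetric tensors, so it suffices to bound derivatives in directions from $V$. The first inequality follows by integrating a cutoff function against the positive measure $\partial_v^ku+c'$.

Every $k$th difference of $u$ with step $rv$ is at least $-c'r^k$, provided that its nodes are Lebesgue points. Its last two coefficients have opposite signs. Placing $x$ at each of these two nodes, we get

$$|u(x)|\le c'r^k+2^k\sum_{1\le|i|\le k}|u(x+irv)|.\tag{2.3}$$

Take $r=s/(8k)$ and average over $V$. This gives the second inequality for $j=0$, on the $kr$-neighborhood of $Q$.

For $j\ge1$, mollify $u$ and set $\psi(t)=u(x+trv)+c'r^kt^k/k!$. Then $\psi^{(k-1)}$ is nondecreasing, so on $[-1,1]$ it lies between the $(k-1)$th differences of $\psi$ over $[-k,-1]$ and $[1,k]$. By Taylor's formula, $|\psi^{(j)}(0)|\le C\sup_{[-k,k]}|\psi|$ for $j<k$, as required.

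Finally, let $u_n$ converge in measure. Fix a compact set and a small $r$. If $M$ is large, then for all large $n$ the set $\{|u_n|>M\}$ has small measure near this compact set. For each of its Lebesgue points $x$, some $v\in V$ therefore makes every term of the sum in (2.3) at most $M$. Hence the $u_n$ are eventually uniformly bounded there. □

If $g$ is admissible, $D^kg$ is thus a measure. We write $D^kg(x)\in K$ for the density of its absolutely continuous part. For almost every $x$ there is a polynomial $P$ of degree at most $k$, with $P(x)=g(x)$ and $D^kP=D^kg(x)$, such that

$$\int_{|y-x|\le w}|g-P|\,dy=o(w^{k+d}).\tag{2.4}$$

This follows from the $\mathbb L^1$ differentiability of functions of bounded variation [Evans and Gariepy (1992), Section 6.1], applied to $D^{k-1}g$ and integrated along rays.

For $A\in\operatorname{int}K$ and an open parallelepiped $U$, define

$$\mathcal U(U,A)=\{u\in C_c^\infty(U):A+D^ku(x)\in K\text{ for all }x\}.$$

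Let $M(U,A)$ be the minimax $\mathbb L^1$ risk over this class when one observes $u+W$, where $W$ is standard white noise on $\mathbb R^d$. Put

$$\sigma(A)=\sup_U\frac{M(U,A)}{|U|}.\tag{2.5}$$

On $\partial K$, define $\sigma$ as the upper limit from the interior. The substitution $u\mapsto r^ku(\cdot/r)$ with $r^{k+d/2}=\tau$ shows that, if the noise is $\tau W$, the supremum in (2.5) becomes $\tau^{2\beta}\sigma(A)$.

**LEMMA 2.**

(i) *$M(U,A)$ is the supremum of the Bayes risks of finitely supported priors.*

(ii) *$\sigma(A)\le C(1+|A|)$, and $\sigma$ is positive and continuous on $\operatorname{int}K$.*

(iii) *If $A\in K$, $A_0\in\operatorname{int}K$ and $A_t=(1-t)A+tA_0$, then $\sigma(A_t)\ge(1-t)\sigma(A)$, and $\sigma(A_t)\to\sigma(A)$ as $t\downarrow0$.*

(iv) *If $\Lambda$ is an invertible linear map with $K\circ\Lambda=K$, then $\sigma(A\circ\Lambda)=|\det\Lambda|^\beta\sigma(A)$.*

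PROOF. For $u\in\mathcal U(U,A)$ and $v\in V$, the function $\partial_v^ku$ is at least $-c-|A|$ and has integral zero. Hence $\int|D^ku|\le C(1+|A|)|U|$. By (2.2), the estimator $1_U\,((u+W)*L)$ gives the upper bound in (ii). A two-point prior gives positivity.

By Poincaré's inequality and Lemma 1, $\mathcal U(U,A)$ is uniformly bounded and bounded in variation, hence precompact in $\mathbb L^2$. Estimators may be taken uniformly bounded, and the variation distance between the laws of $u+W$ and $u'+W$ is at most $\|u-u'\|_2$. The minimax risk is therefore approached on finite nets. The minimax theorem for finite parameter sets gives (i).

For interior $A$ we have $(1-t)\mathcal U(U,A)\subset\mathcal U(U,A_t)$, so $\sigma(A_t)\ge(1-t)\sigma(A)$. For any $A\in K$ and any interior $A'$ close enough to $A$, we can write $A_t=(1-t)A'+tA_0'$ with $A_0'$ interior. This extends the inequality to the boundary. The same inequality, applied in both directions between nearby interior points, gives continuity. The rest of (iii) follows.

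For (iv), observing $u\circ\Lambda$ in unit noise amounts to observing $u$ in noise of level $|\det\Lambda|^{1/2}$, and the loss per unit volume is unchanged. □

For the negative orthant and the negative semidefinite cone, (iv) gives respectively

$$\sigma(p)=\kappa_d'\prod_i|p_i|^{1/(d+2)},\qquad \sigma(A)=\kappa_d|\det A|^{1/(d+4)}.\tag{2.6}$$

This defines $\kappa_d'=\sigma(-1,\dots,-1)$ and $\kappa_d=\sigma(-I)$. Both are positive and finite.

## 3. Stability of the risk

Let $\xi$ be an infinite sequence of independent standard normal variables, and write $|y|_N=\sum_{i\le N}|y_i|$. The next result shows that any estimator can be made insensitive to perturbations of small energy per coordinate, at almost no cost. It combines the estimation of the $\mathbb L^1$ norm by Lepski, Nemirovski and Spokoiny (1999) with reverse hypercontractivity, used much as in Liu, van Handel and Verdú (2020).

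**PROPOSITION 1.** *For $1<\tau\le2$ and $0<\eta<1$ there is $\delta>0$ with the following property. For each $N\ge1/\delta$ and each measurable $\Gamma_0:\mathbb R^{\mathbb N}\to\mathbb R^N$ there is a randomized rule $\Gamma$ such that*

$$\mathbb E|\Gamma(\theta+\xi+\Delta)-\theta|_N\le\mathbb E|\Gamma_0(\theta+\tau\xi)-\theta|_N+\eta N$$

*for all $\theta\in\ell^2$ and all random $\Delta\in\ell^2$, possibly dependent on $\xi$, with $\mathbb E\|\Delta\|_2^2\le\delta N$.*

PROOF. Put $\varepsilon=\eta/14$. Choose $a>0$ with $v=1+a^2<\tau$, and set $b^2=\tau^2-v^2$ and $s=v/a$. Define

$$\psi(y)=\frac2\pi\int_0^{2/\varepsilon}\frac{1-e^{s^2t^2/2}\cos ty}{t^2}\,dt .$$

Its derivative is bounded, since the sine integral is. From $|x|=\frac2\pi\int_0^\infty t^{-2}(1-\cos tx)\,dt$ we get

$$|x|-\varepsilon\le\mathbb E\psi(x+s\xi_1)\le|x|.\tag{3.1}$$

Let $\alpha=\varepsilon^2/(6s^2\|\psi'\|_\infty^2)$ and $m=\lceil e^{2\alpha N}\rceil$.

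Given the observation $Y$, draw independent copies $\zeta,\zeta',\zeta^1,\dots,\zeta^m$ of $\xi$ and set

$$Y^\circ=Y+a\zeta,\qquad Y'=Y^\circ+a\sqrt v\,\zeta',\qquad Y''=Y^\circ-a^{-1}\sqrt v\,\zeta'.$$

Let $\Gamma_1$ return the first $N$ coordinates of its argument. The $2m$ vectors $\Gamma_j(Y'+b\zeta^i)$, $j=0,1$, are the candidates. Select a candidate $\hat z$ minimizing $\sum_{i\le N}\psi(Y''_i-z_i)$. The rule $\Gamma$ returns $\hat z$ if $|\hat z-Y|_N\le5N$, and $\Gamma_1(Y)$ otherwise.

Suppose first that $\Delta=0$. Then $Y'$ and $Y''$ are independent, with mean $\theta$ and coordinate variances $v^2$ and $s^2$. Choose $j$ to minimize $R=\mathbb E|\Gamma_j(\theta+\tau\xi)-\theta|_N$, so that $R\le2N$. By Markov's inequality, the set

$$G=\{y:|\Gamma_j(y)-\theta|_N\le R+\varepsilon N\}$$

contains $\theta+\tau\xi$ with probability at least $\varepsilon/3$.

Borell's (1982) inequality states that, for standard Gaussian sequences $X,X'$ with coordinatewise correlation $\varrho\in[0,1)$,

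$$\mathbb P(X\in F,X'\in G)\ge[\mathbb P(X\in F)\,\mathbb P(X'\in G)]^{1/(1-\varrho)}.$$

Apply it to $Y'$ and $Y'+b\zeta^1$, standardized, with $\varrho=v/\tau$ and $F=\{y:\mathbb P(y+b\zeta^1\in G)\le e^{-\alpha N}\}$. The left side is at most $e^{-\alpha N}$, so

$$\mathbb P(Y'\in F)\le(3/\varepsilon)e^{-(1-\varrho)\alpha N}.$$

Given $Y'\notin F$, the probability that no $Y'+b\zeta^i$ falls in $G$ is at most $\exp(-e^{\alpha N})$.

Condition next on the candidates, which are independent of $Y''$. By Gaussian concentration, each criterion is within $\varepsilon N$ of its mean except with probability $2e^{-3\alpha N}$. A union bound and (3.1) now show that the event

$$E=\{|\hat z-\theta|_N>R+4\varepsilon N\}$$

has probability at most $e^{-c_0N}$ for large $N$. Here $c_0>0$ and the threshold on $N$ depend only on $\tau$ and $\eta$.

For general $\Delta$, convexity shows that the Kullback–Leibler divergence of the law of $Y^\circ$ from its previous law is at most $\delta N/(2a^2)$. The event $E$ depends on the data only through $Y^\circ$. Therefore

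$$\mathbb P(E)\le\frac{\delta N/(2a^2)+\log2}{c_0N}\le\varepsilon^2$$

if $\delta$ is small. For such $\delta$ we may also assume that $\mathbb P(|Y-\theta|_N>2N)\le\varepsilon^2$. Outside these two events $\Gamma(Y)=\hat z$. In all cases $\mathbb E|\Gamma(Y)-\theta|_N^2\le(7N)^2$. By the Cauchy–Schwarz inequality the risk is at most $R+(4+7\sqrt2)\varepsilon N\le R+\eta N$. □

## 4. Performance in the neighborhood of a density

We consider two ways of restricting $f$:

(a) $g=f$, with any $k$, and $\gamma=\beta$;

(b) $g=\log f$, with $k=2$, and $\gamma=1-\beta$.

Let $\Omega$ be a bounded convex open set and $B\subset\Omega$ a compact set whose boundary has measure zero. When $g$ is admissible on $\Omega$, define

$$J_B(f)=\int_Bf^\gamma\,\sigma(D^kg)\,dx,$$

which is finite by Lemmas 1 and 2. Call a density on $\Omega$ *regular* if it extends to a positive smooth function near $\bar\Omega$ with $D^kg\in\operatorname{int}K$ on $\bar\Omega$. Such densities always exist in case (b).

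**THEOREM 1.** *Let $K$ be as in Section 2. In case (a) or (b), let $\mathcal F$ be the class of densities on $\Omega$ with $g$ admissible, and suppose that it contains a regular density. Then, for the loss $\int_B|\hat f_n-f|$, the local risk (1.1) at rate $n^{-k/(2k+d)}$ exists at every $f\in\mathcal F$ and equals $J_B(f)$.*

We prove the upper bound in a form that allows mass outside $\Omega$.

**PROPOSITION 2.** *Let $f$ be a density on $\mathbb R^d$ with $g$ admissible on $\Omega$, and let $\varepsilon_0>0$. There are estimators $\hat f_n$, depending on $f$, such that*

$$\limsup_n n^\beta\,\mathbb E_{f_n}\int_B|\hat f_n-f_n|\le J_B(f)+\varepsilon_0$$

*for every sequence of densities $f_n\to f$ with $g_n$ admissible on $\Omega$.*

PROOF. By Lemma 1, $g_n\to g$ in $\mathbb L^1_{\rm loc}(\Omega)$. Fix $0<\varepsilon<1/4$ and a point $x_0$ where $f(x_0)>0$ and (2.4) holds. Let $P$ be the polynomial there and $A=D^kP$. We first show that every sufficiently small cube $Q$ centered at $x_0$ admits estimators with

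$$\limsup_n n^\beta\,\mathbb E\int_{(1-2\varepsilon)Q}|\hat f_n-f_n|\le|Q|\,\big(f(x_0)^\gamma\sigma(A)+\varepsilon\big).\tag{4.1}$$

*Step 1: change of scale.* Let $w$ be the side of $Q$. Put $a=f(x_0)$ in case (a) and $a=1/f(x_0)$ in case (b). Define

$$r^{2k+d}=a/n,\qquad T=w/r,\qquad v(y)=r^{-k}(g_n-P)(x_0+ry),$$

and let $Q_T$ be the cube of side $T$ centered at $0$. Apply Lemma 1 to $g_n-P$, using (2.4) and letting $s/w$ tend to zero slowly with $w$. We obtain numbers $\rho(w)\to0$, depending only on $g$ and $x_0$, such that for each small $w$ and all large $n$,

$$|D^jv|\le\rho(w)T^{k-j}\ \text{ on }2Q_T\quad(j<k),\qquad |D^kv|(2Q_T)\le C_AT^d.\tag{4.2}$$

*Step 2: Gaussian approximation.* Let $\Psi$ be a smooth compactly supported kernel of integral one. We construct from the sample a function $Z^\Psi$ on $Q_T$ which, in a suitable coupling with white noise, satisfies

$$Z^\Psi=(v+W)*\Psi+\Delta,\qquad \limsup_n\sup_{y\in Q_T}\mathbb E\Delta(y)^2\le Cw^2.\tag{4.3}$$

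In this step constants may depend on $\Psi$ and $x_0$, but not on $w$.

Let $\omega=1$ in case (a) and $\omega=e^{-P}$ in case (b). Set

$$F(y)=\frac1{nr^d}\sum_{i=1}^n\omega(X_i)\,\Psi\Big(y-\frac{X_i-x_0}r\Big).$$

Summing instead over a Poisson number of observations, of mean $n$, changes $r^{-k}F(y)$ by $O(n^{-1/2}+r^d)$ in mean square. After this change, $r^{-k}(F-\mathbb EF)=\mu*\Psi$, where $\mu$ is a centered compound Poisson random measure. Its jumps are $O(r^k)$, and its variance intensity is $\omega^2f_n/a=1+O(w)$ on $2Q_T$.

Divide space into cells of a fixed side $s$. The masses that $\mu$ gives to the cells are independent. By the central limit theorem and convergence of second moments, each can be coupled with the corresponding mass of $W$ with mean square error $O(w^2s^d)+o(1)$, uniformly over the cells. Make these couplings independently. Replacing $\Psi(y-\cdot)$ by its cell averages changes its integrals against $\mu$ and $W$ by $O(s^2)$ in mean square. Taking $s=w$, we find

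$$\mathbb E\big|r^{-k}(F-\mathbb EF)(y)-W*\Psi(y)\big|^2\le Cw^2+o(1).$$

In case (a), take $Z^\Psi=r^{-k}(F-P(x_0+r\cdot)*\Psi)$, and (4.3) follows.

In case (b), take $Z^\Psi=r^{-2}\log\max(F,1/2)$. Here $m=\mathbb EF=e^{r^2v}*\Psi=1+O(w^2)$. Since $|\nabla(r^2v)|\le wr$ by (4.2), we have $\log m=r^2v*\Psi+O(w^2r^2)$. Moreover,

$$\log\max(F,1/2)=\log m+(F-m)/m+O((F-m)^2),$$

and $\mathbb E(F-m)^4=O(r^8)$. This gives (4.3) again.

*Step 3: reduction to the class $\mathcal U$.* Let $\eta>0$ be small. By Lemma 2, choose $t\le1/2$ and $\tau\in(1,2]$ with $\tau\sigma(A_t)/(1-t)\le\sigma(A)+\eta$. Let $b\in(0,1)$ be a number depending on $\eta$ and $A$, to be fixed in Step 4. Let $\chi$ be the dilation by $T$ of a fixed smooth function, with $0\le\chi\le1$, compactly supported inside $Q_T$ and equal to one on $(1-\varepsilon)Q_T$. Put

$$u=(1-t)\,\chi\cdot(v*\varphi_b).$$

Leibniz's rule and (4.2) give

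$$A_t+D^ku=(1-t)\big[(1-\chi)A+\chi\,(A+D^kv*\varphi_b)\big]+tA_0+O(\rho(w)).$$

The bracket belongs to $K$ because $g_n$ is admissible, and $A_0$ is interior. Hence $u\in\mathcal U(Q_T,A_t)$ when $w$ is small.

The operator $\mathsf S:h\mapsto(1-t)\chi\cdot(h*\varphi_b)$ is a contraction of $\mathbb L^2$. Add to $(1-t)\chi Z^{\varphi_b}$ an independent Gaussian noise with covariance $I-\mathsf S\mathsf S^*$. The result is $u$ plus standard white noise plus $(1-t)\chi\Delta$.

Consider the cells of a grid of mesh $b$ that lie in $(1-\varepsilon)Q_T$. Their number $N$ lies between $(T/2b)^d$ and $(T/b)^d$ for large $n$, and they cover $(1-2\varepsilon)Q_T$. Let $\Pi$ denote averaging on these cells. Use an orthonormal basis of $\mathbb L^2$ that begins with their normalized indicators. The $\mathbb L^1$ norm of a step function on the cells is then $b^{d/2}|\cdot|_N$.

Apply Proposition 1 with $\eta b^{d/2}$ in place of $\eta$. Take for $\Gamma_0$ the first $N$ coefficients of a nearly minimax estimator over $\mathcal U(Q_T,A_t)$ at noise level $\tau$. By (4.3), the condition on the perturbation holds if $w$ is small enough and $n$ is large. After division by $1-t$, we obtain a step function $\hat z$ with

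$$\mathbb E\|\hat z-\Pi(v*\varphi_b)\|\le(\sigma(A)+4\eta)T^d.\tag{4.4}$$

*Step 4: removal of the smoothing.* Define

$$\hat v=\hat z+Z^L-\Pi(Z^L*\varphi_b).$$

Write $Z^L=v+e+\Delta$ with $e=(v+W)*L-v$. Formula (2.2), applied to $\nabla v$, and (4.2) give $\mathbb E|\nabla e|(Q_T)\le C_AT^d$. Therefore

$$\mathbb E\int_{(1-2\varepsilon)Q_T}|e-\Pi(e*\varphi_b)|\le C_A\,b\,T^d.$$

Fix $b$ so that this is at most $\eta T^d$. The terms in $\Delta$ contribute $O(w)T^d$. With (4.4), the risk of $\hat v$ on $(1-2\varepsilon)Q_T$ is at most $(\sigma(A)+6\eta)T^d$ for small $w$.

Return to the variable $x$. In case (a), estimate $f_n$ by $P+r^k\hat v$. In case (b), truncate $r^2\hat v$ to $[-w^2,w^2]$, add $P$ and exponentiate, which multiplies the error by at most $f(x_0)(1+O(w))$. Since $r^{k+d}T^d=(a/n)^\beta|Q|$, a small $\eta$ gives (4.1).

*Step 5: covering.* By Lemma 1, $|D^kf_n|$ has bounded mass near $B$. In case (b) this uses $D^2f_n=f_n(D^2g_n+\nabla g_n\otimes\nabla g_n)$. Let $\tilde f_n$ be the kernel estimator with kernel $L$ and bandwidth $\lambda n^{-1/(2k+d)}$. By (2.2) and the usual variance bound, for measurable $B'\subset B$,

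$$\limsup_n n^\beta\,\mathbb E\int_{B'}|\tilde f_n-f_n|\le C_f\lambda^k+C\lambda^{-d/2}\int_{B'}\sqrt f.\tag{4.5}$$

Keep only those cubes in (4.1) that lie in $B$ and on which the average of $f^\gamma\sigma(D^kg)$ is within $\varepsilon$ of its value at the center. By the theorems of Lebesgue and Vitali, finitely many disjoint such cubes cover $B\cap\{f>0\}$ up to measure $\varepsilon$. Use the estimators (4.1) on the cubes $(1-2\varepsilon)Q$, and $\tilde f_n$ on the rest of $B$. The normalized risk is asymptotically at most

$$J_B(f)+\varepsilon|B|+C_f(\lambda^k+\lambda^{-d/2}\varepsilon).$$

Choose first $\lambda$ and then $\varepsilon$ small. □

PROOF OF THEOREM 1. Since the sequence $f_n$ in Proposition 2 is arbitrary, only the lower bound remains.

*Reduction to regular densities.* Let $f_*$ be regular, and let $\phi$ be a smooth probability density with compact support in $\Omega$. The function

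$$g_s(x)=(1-s)^{-k}\int g((1-s)x+sy)\,\phi(y)\,dy$$

is smooth and admissible near $\bar\Omega$. As $s\to0$, $g_s\to g$ and $D^kg_s\to D^kg$ almost everywhere. Let $f_{s,t}$ be the density obtained by normalizing $(1-t)g_s+tg_*$ in case (a), or its exponential in case (b).

For fixed $t$ and small $s$, this density is regular. In case (b) that is clear. In case (a) the normalizing constant tends to one, so $f_{s,t}$ is a convex combination of $g_s$ and a multiple of $g_*$ with factor close to one.

Let $s\to0$ and then $t\to0$. We have $f_{s,t}\to f$ in $\mathbb L^1$. In case (b), the required uniform integrability comes from Jensen's inequality, which gives

$$e^{(1-t)g_s(x)}\le1+\int f((1-s)x+sy)\,\phi(y)\,dy$$

for small $s$. Lemma 2(ii), (iii) and Fatou's lemma give $\liminf J_B(f_{s,t})\ge J_B(f)$. We may therefore assume that $f$ is regular.

*The prior.* Fix $\varepsilon>0$ and put $n'=(1+\varepsilon)n$. Let $a(x)$ be $f(x)$ in case (a) and $1/f(x)$ in case (b). Fill all but measure $\varepsilon$ of $B$ with small disjoint cubes. On one such cube $Q$, let $A$ be the value of $D^kg$ at the center. By Lemma 2, choose $U$ and a finitely supported prior $\pi$ on $\mathcal U(U,A)$ with Bayes risk at least $(1-\varepsilon)\sigma(A)|U|$.

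Define $r$ by $r^{2k+d}=\inf_Qa/n'$, and fill all but $o(1)$ of $Q$ with disjoint tiles $x_j+rU$. On each tile add to $g$ the function

$$(1-\varepsilon)r^ku_j((x-x_j)/r),$$

where the $u_j$ are independent with law $\pi$. Do this independently on all the cubes. The new $k$th derivative is

$$(1-\varepsilon)(A+D^ku_j)+\varepsilon\big(A+\varepsilon^{-1}(D^kg-A)\big).$$

If the cubes are small, it stays in a compact subset of $\operatorname{int}K$ that does not depend on $n$.

Let $G$ be the resulting perturbation of $f$ and $Z=\int G$. Then $G/Z\to f$ uniformly, and $G/Z\in\mathcal F(f,\delta)$ for large $n$. By independence, $\operatorname{Var}Z=O(1/n)$.

*The Bayes risk.* Observe a Poisson process of intensity $n'G$. The Bayes risk is at least the sum of the Bayes risks on the tiles, and these are independent problems. Along any sequence of tiles converging to a point $x$, the central limit theorem shows that the finitely many likelihood ratios with respect to $n'f$ converge jointly in law to

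$$\exp\big(hW(u)-\tfrac12h^2\|u\|_2^2\big),\qquad h=(1-\varepsilon)\big(\inf_Qa/a(x)\big)^{1/2}\le1.$$

The Bayes risk for $u$ is the expectation of a nonnegative continuous function of the likelihood ratios $l_u$, namely $\int_U\min_z\sum_u\pi(u)\,l_u\,|z-u(y)|\,dy$. By Fatou's lemma its lower limit is at least $(1-\varepsilon)\sigma(A)|U|$, uniformly over the tiles.

An error in $u$ corresponds to an error in $G$ multiplied by $(1-\varepsilon)r^k$. In case (b) there is a further factor $f$ and a remainder $O(r^{2k})$. Summing over tiles and cubes gives a Riemann sum for $J_B(f)$. Thus, for any $\varepsilon_0>0$, we can make the total Bayes risk at least $n^{-\beta}(J_B(f)-\varepsilon_0)$ for large $n$.

Now let $\hat f_n$ have maximal risk $R$ on $\mathcal F(f,\delta)$. Except with probability $O(1/n)$, the Poisson process provides $n$ independent observations from $G/Z$. Estimate $G$ by $(\mathbb EZ)\hat f_n$ on that event and by zero otherwise. The average risk is at most $(\mathbb EZ)R+O(n^{-1/2})$. Since $\mathbb EZ\to1$ and $\beta<1/2$, the lower bound follows. □

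## 5. Adaptive estimation

The estimators of Section 4 use the center of the neighborhood and ignore the boundary. We now remove both limitations. An estimate of norm greater than $2$ can be replaced by zero without increasing its loss, so we assume that all losses are at most $3$.

**LEMMA 3.** *Let $\mathcal F$ be compact in $\mathbb L^1$. Suppose that for each $f\in\mathcal F$ we have $\delta_f>0$ and estimators with maximal risk $r_n(f)$ on $\mathcal F(f,\delta_f)$. Put $m=\lceil\sqrt n\,\rceil$. Then there are a finite $\mathcal F_0\subset\mathcal F$ and estimators such that, uniformly in $f'\in\mathcal F$,*

$$R_n(\hat f_n,f')\le\max\{r_{n-m}(f):f\in\mathcal F_0,\ \|f-f'\|\le\delta_f\}+O(n^{-1/2}).$$

PROOF. Choose $\mathcal F_0$ so that the balls of radii $\delta_f/3$ cover $\mathcal F$, and let $\delta=\min_{\mathcal F_0}\delta_f$. By compactness, some histogram with finitely many fixed cells has bias at most $\delta/6$ throughout $\mathcal F$. Computed from $m$ observations, it is within $\delta/3$ of $f'$ except with probability $O(1/m)$. Select $f\in\mathcal F_0$ within $2\delta_f/3$ of this histogram, and apply its estimator to the other observations. □

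Let $\Theta(H)$ be the class of densities on $[0,1]^d$ that are bounded by $H$ and nonincreasing in each variable. It is compact in $\mathbb L^1$.

**THEOREM 2.** *For fixed $d\ge1$ and $H>1$, the local risk on $\Theta(H)$ is (1.2), and*

$$\lim_n n^{1/(d+2)}R_n(\Theta(H))=\max_{\Theta(H)}J.$$

*One sequence of estimators, not depending on $H$, is efficient and asymptotically minimax on every $\Theta(H)$.*

PROOF. We use case (a) with the negative orthant and (2.6). In the proof of Theorem 1, take for $f_*$ an affine density with $\sup f_*<H$. For small $s$, the densities $f_{s,t}$ and, for large $n$, their perturbations then belong to $\Theta(H)$. Letting $B$ increase to the cube gives the lower bound.

For the upper bound, use Proposition 2 on $B$. On the complement $B'$, use a regular histogram with $\lceil n^\beta/\lambda\rceil^d$ cells. Its normalized risk there is asymptotically at most $dH\lambda+|B'|H^{1/2}\lambda^{-d/2}$, which can be made arbitrarily small. Hence (1.1) holds. In particular $J$ is upper semicontinuous and attains its maximum.

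Apply Lemma 3 to $\Theta(j)$ with radii at most $j^{-d-1}$. For $n\ge n_j$ and all $f'\in\Theta(j)$, we obtain

$$n^\beta R_n(\hat f_n,f')\le\sup\{J(f''):f''\in\Theta(j),\ \|f''-f'\|\le j^{-d-1}\}+1/j.\tag{5.1}$$

Use these estimators with $j=j(n)\to\infty$ so slowly that $n\ge n_{j(n)}$.

Let $f'=f_n\to f$ in $\Theta(H)$. For $f''$ as in (5.1), the set $\{f''\ge H+1\}$ has measure at most $j^{-d-1}$, and $\int|\partial_if''|\le j$. By Hölder's inequality this set contributes $O(j^{-\beta})$ to $J(f'')$. The normalization of $\min(f'',H+1)$ tends to $f$ in $\Theta(H+2)$. Upper semicontinuity now gives efficiency. Compactness gives the global upper bound, and the global lower bound follows from the local one. □

Let $\mathcal L$ be the class of all log-concave densities on $\mathbb R^d$. Here the support is unknown, and the region near its boundary is handled by a recursion on the risk itself.

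**THEOREM 3.** *For each fixed $d\ge1$, the local risk on $\mathcal L$ is (1.3), and*

$$\lim_n n^{2/(d+4)}R_n(\mathcal L)=\max_{\mathcal L}J\in(0,\infty).$$

*One sequence of estimators is both efficient and asymptotically minimax on $\mathcal L$.*

PROOF. We use case (b) with the negative semidefinite cone and (2.6). For the lower bound, condition $f$ on a bounded convex open subset $\Omega$ of its support and apply Theorem 1. Then let $B$ and $\Omega$ exhaust the interior of the support.

For the upper bound, put $R_0(\mathcal L)=1$ and

$$\rho_n=\max_{m\le n}(m+1)^\beta R_m(\mathcal L).$$

Fix $f\in\mathcal L$ and $\varepsilon>0$. By Dudley's (1974) theorem, applied after an affine normalization, every convex body contains in its interior a polytope with $O(s^{-(d-1)/2})$ facets and all but a fraction $s$ of its volume. Apply this to the intersection of the support of $f$ with a ball of radius $C_f\log(1/s)$. Since $f$ is bounded and has exponential tails, the polytope $B$ misses a mass $p=O(s\log^d(1/s))$. If $M$ is its number of facets, then $M^\beta p^{1-\beta}$ is at most $s^{3/(d+4)}$ times a power of $\log(1/s)$. Fix $s$ so that

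$$2M^\beta p^{1-\beta}<\varepsilon.\tag{5.2}$$

This inequality persists for the mass $p$ that any $f'$ close enough to $f$ puts outside $B$. Let $\Omega\supset B$ be convex and open, with compact closure inside the support of $f$. Every half-space meeting $\Omega$ has $f$-mass bounded away from zero. Hence every $f'\in\mathcal L$ close enough to $f$ is positive on $\Omega$, and Proposition 2 applies on $B$.

Split the complement of $B$ into $M$ convex pieces, according to the first facet inequality that is violated. Let $p_i$ be the $f'$-mass of the $i$th piece and $N_i$ the number of observations in it. The conditional density there is log-concave. Estimate it with risk at most $2R_{N_i}(\mathcal L)$, and multiply by $N_i/n$. Since $\mathbb E(N_i+1)^{-1}\le1/(np_i)$, the total risk outside $B$ is at most

$$Mn^{-1/2}+2\rho_nn^{-\beta}\sum_ip_i^{1-\beta}\le Mn^{-1/2}+\varepsilon\rho_nn^{-\beta},$$

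by concavity and (5.2). On a neighborhood of $f$, and for large $n$, we therefore have estimators with risk at most

$$n^{-\beta}\big(J_B(f)+\varepsilon+\varepsilon\rho_n\big).\tag{5.3}$$

Let $\mathcal L_0$ consist of the elements of $\mathcal L$ whose mean has norm at most one and whose covariance has spectrum in $[1/2,2]$. These densities have a common exponentially decreasing envelope [Kim and Samworth (2016), Theorem 2]. Weak convergence of log-concave densities to a density implies $\mathbb L^1$ convergence and a log-concave limit [Cule and Samworth (2010), Proposition 2]. Thus $\mathcal L_0$ is compact.

Standardize the data by the empirical mean and covariance of $\lceil\sqrt n\,\rceil$ observations. By Chebyshev's inequality and affine equivariance, the density of the remaining observations belongs to $\mathcal L_0$ except with probability $O(n^{-1/2})$, uniformly over $\mathcal L$. Both the loss and $J$ are affine invariant.

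Lemma 3 and (5.3), with $\varepsilon=1/4$, now give $(n+1)^\beta R_n(\mathcal L)\le C+\rho_n/2$ for all $n$, with a finite $C$. Each $\rho_n$ is finite and the sequence is nondecreasing, so $\rho_n\le2C$. Returning to (5.3) with arbitrary $\varepsilon$ proves (1.1). It follows that $J$ is bounded and upper semicontinuous, and that it attains its maximum on $\mathcal L_0$.

Finally, standardization and Lemma 3 give, for each $j$ and $n\ge n_j$, estimators with

$$n^\beta R_n(\hat f_n,f')\le\sup_{\mathcal L(f',1/j)}J+1/j\qquad\text{for all }f'\in\mathcal L.$$

Letting $j$ increase slowly with $n$ proves the remaining assertions. □

The maxima no longer involve any statistics. The first part of the next result recovers Birgé's parameter $S$.

**PROPOSITION 3.**

(i) *For fixed $d$, as $H\to\infty$, with $S=\log(H+1)$,*

$$\max_{\Theta(H)}J\sim\kappa_d'\,(S^d/d!)^{1/(d+2)}.$$

(ii) *For $d=1$, the maximum of $J$ on $\mathcal L$ is attained at $f_*(x)=\frac8{3\pi}\cos^4x$, $|x|<\pi/2$. Consequently*

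$$\lim_n n^{2/5}R_n(\mathcal L)=\kappa_1\,(64\pi^2/27)^{1/5}.$$

PROOF. (i) The function $\min(H,1/\prod x_i)$ has integral $Z=\sum_{j\le d}(\log H)^j/j!$. For its normalization, the integral in (1.2) equals $Z^{\beta-1}(\log H)^d/d!$. This gives the lower bound.

For the upper bound put $y_i=x_i+1/(HS)$. For $f\in\Theta(H)$ we have $\int y_i|\partial_if|\le1+1/S$. By Hölder's inequality, a set $D$ contributes to the integral in (1.2) at most

$$\Big[(1+1/S)^d\int_Df\,\int_D\prod_iy_i^{-1}\Big]^\beta.$$

For $D=\{\prod y_i\ge H^{-1}S^{-d-1}\}$, the last integral is at most $(1+o(1))S^d/d!$. On the complement it is $O(S^d)$, and the mass of $f$ there is $O(1/S)$.

(ii) In the interior of the support put $z=(1/f)'$ and $m=-(\log f)''/f^2$. Since $1/f$ is convex, $z$ is nondecreasing, and $z'=f\,(m+z^2)$ almost everywhere. The integrand in (1.3) is $fm^{1/5}$. For $f_*=c\cos^4x$ these quantities are

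$$z_*(x)=\frac{4\sin x}{c\cos^5x},\qquad m_*(x)=\frac4{c^2\cos^{10}x},\qquad z_*^2=4m_*\sin^2x.$$

As $z_*$ maps $(-\pi/2,\pi/2)$ bijectively onto $\mathbb R$, we can define $\mu$ by $\mu(z_*(x))=m_*(x)$. Concavity of the fifth root gives

$$m^{1/5}\le\frac45\mu(z)^{1/5}+\frac m{5\mu(z)^{4/5}}=\frac45\Big(\frac4{c^2}\Big)^{1/5}+\frac{m+z^2}{5\mu(z)^{4/5}}.$$

Multiply by $f$ and integrate:

$$\int fm^{1/5}\le\frac45\Big(\frac4{c^2}\Big)^{1/5}+\frac15\int_{\mathbb R}\mu(z)^{-4/5}dz.$$

Equality holds for $f_*$. The common value is $(4c^3)^{1/5}\pi/2=(64\pi^2/27)^{1/5}$. □

## 6. Concluding remarks

— The discontinuity that Birgé noticed in Groeneboom's integral belongs to the problem itself. Step densities are dense in $\Theta(H)$ and have $J=0$, and an efficient estimator has risk $o(n^{-\beta})$ at each of them. The same holds for log-concave densities with piecewise affine logarithm. Upper semicontinuity is all that a minimax statement needs. We make no claim about the efficiency of the Grenander estimator.

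— For the normal density on the line, the integral in (1.3) is $(2\pi)^{1/5}(5/3)^{1/2}\approx1.86$, against the maximum $1.88$. The neighborhoods of the normal density are thus within one percent of being least favorable.

— The constants $\kappa_d$ and $\kappa_d'$ are characterized by (2.5), but we do not know their values. Our results are asymptotic, with $d$ and $H$ fixed. The estimators are built from minimax rules for large Gaussian problems, and we offer no practical algorithm for them. We also do not know whether the same constants can be reached by estimators that integrate to one.
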